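# The Complexity of Pricing Homogeneous Data with Few Buyer Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers up to $N$ homogeneous data points to buyers of $m$ types with known monotone valuation curves. Chen, Huh and Kandasamy learn to price in this market by searching a discretization of the price curves, whose size has $m$ in the exponent. We study how much of this cost can be removed. First, for every fixed $m$, we determine the smallest possible discretization up to a constant factor under each of their assumptions. Second, we show that optimal pricing for $m$ types has exactly the running-time exponent of $(m-1)$-SUM. Third, under the Exponential Time Hypothesis (ETH), a seller with $\widetilde O(\sqrt T)$ regret over $T$ rounds needs time $(N+T)^{\Omega(m/\log m)}$, even for smooth, concave valuations. The remaining logarithmic gap reflects a question of Marx: an exponent $o(m)$ is possible if and only if the same is true for binary constraint satisfaction with $m$ constraints.

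## 1 Introduction

A data marketplace sells one data set to many buyers, who want different amounts of it. The data may contain millions of points but have only a few distinct uses. It is therefore natural to seek pricing algorithms that are efficient when there are few buyer types.

**Model.** In the model of Chen, Huh and Kandasamy [1], a buyer of type $i\in[m]$ has value $v_i(n)$ for $n\le N$ data points. The seller posts a price $p(n)$ for each quantity, and the buyer maximizes value minus price. The seller knows the curves $v_i$ and must learn, over $T$ rounds, how often each type arrives.

The algorithms of [1] search, in each round, a finite set of curves that contains an $\epsilon$-optimal one, with $\epsilon=T^{-1/2}$. Even for smooth valuations this takes roughly $T^m$ steps per round. The authors attribute the exponential dependence on $m$ to the strong NP-hardness of pricing ordered items [2]. However, NP-hardness is compatible with a running time of $2^m\,\mathrm{poly}(N,T)$, which would be satisfactory for few types. To our knowledge, no earlier result excludes this, or bounds the size of a discretization from below.

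### 1.1 Summary of our contributions

**1. Optimal discretizations.** The discretizations of [1] are *oblivious*: they do not depend on the valuation curves. We find the optimal size of an oblivious discretization, and of one that is *tailored* to the curves (Table 1). The first two bounds of [1] are nearly optimal among oblivious schemes, while the exponent $3m$ in the third should be $2m-1$. These results are unconditional.

| Assumptions | Size in [1] | Optimal size |
|---|---|---|
| **M**, oblivious | $\widetilde O(N^m\epsilon^{-m})$ | $\Theta(N^{m-1}\epsilon^{-m})$ |
| **M, S**, oblivious | $\widetilde O(L^m\epsilon^{-2m})$ | $\Theta(\min\{N,L/\epsilon\}^{m-1}\epsilon^{-m})$ |
| **M, D**, oblivious | $\widetilde O(J^m\epsilon^{-3m}\log^mN)$ | $\Theta(J^{m-1}\epsilon^{-(2m-1)}\log^{m-1}(1+N\epsilon/J))$ |
| Any of these, tailored | – | $\Theta(\min\{N,\epsilon^{-1/2}\}^{m-1})$ |

*Table 1: Discretization sizes for fixed $m$, under monotonicity (**M**), smoothness (**S**) and diminishing returns (**D**).*

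*Key insights.* One price curve with many steps can serve many markets, so counting optimal step functions proves nothing. We use a top type whose valuation is a floor under every near-optimal price curve. The other types force the price to touch this floor at its corners, and the corners identify the market.

**2. Exact pricing is equivalent to $(m-1)$-SUM.** We give reductions in both directions that preserve the exponent. An optimal curve can therefore be found in time $\widetilde O(N^{\lfloor m/2\rfloor})$, and ETH implies that the exponent is $\Omega(m)$. Three types can be priced in near-linear time, and four types are exactly as hard as 3SUM.

*Key insights.* Once the binding incentive constraints are known, each price is a sum of functions of single quantities. In the other direction, the surplus left to the highest type is a sum over the quantities sold to the lower types. We choose the distribution so that revenue is a constant minus a multiple of the distance from this sum to a target.

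**3. The running time of learning to price.** Under ETH, regret $O(T^{1-\beta})$ requires time $(N+T)^{\Omega(\beta m/\log m)}$. This holds for every algorithm, with all the assumptions of [1] in force. On the positive side, their stochastic regret bound can be attained in time $\widetilde O(T^{m/4})$ per round under **M** alone. Their per-round costs under **M**, **S** and **D** are about $N^mT^{m/2}$, $(LT)^m$ and $J^mT^{3m/2}$.

*Key insights.* The $(m-1)$-SUM markets have revenue gaps as small as $N^{-\Theta(m)}$, which a learner may ignore. We need a second reduction, with a gap whose exponent is independent of $m$. A pair of types makes the seller indifferent among a block of quantities, so that the quantity sold can store information. Further types pay less whenever two blocks disagree.

### 1.2 Related work

**Pricing ordered items.** Chawla, Rezvan, Teng and Tzamos [2] prove strong NP-hardness and give an approximation scheme. Their hard instances have unboundedly many types with step valuations. Hartline and Koltun [3] treat a fixed number of items. Our rounding lemma uses the staggered discounts of [3] and [1]. We also use two classical tools: the path description of optimal prices [4] and the screening model of Mussa and Rosen [5]. The top type in §4 has a type-dependent outside option, as in the theory of countervailing incentives [6]. Chaudhury, Garg, Sharma and Song [7] study the complexity of a different data market, with several data sets and budget-constrained buyers.

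**Fine-grained complexity.** Meeting in the middle solves $k$-SUM in time $\widetilde O(N^{\lceil k/2\rceil})$. This was recently improved for $k=3$ by Alman and Vassilevska Williams [8], and for odd $k\ge3$ by Chan, Itakura, Ma and Yu [9]. For 3SUM, time $O(N^{1.921})$ is now known [10]. Our equivalence assumes no $k$-SUM hypothesis, and it transfers these algorithms to pricing. One step converts inequalities into equations. That idea is due to Vassilevska Williams and Williams [11], and Gokaj and Künnemann [12] develop it in general.

**Sparse constraint satisfaction.** Our online lower bound rests on a theorem of Marx [13], in the form given by Karthik C. S., Marx, Pilipczuk and Souza [14]. Whether its logarithmic loss can be avoided is asked in [13, 14, 15].

## 2 Problem setting, assumptions, and basic tools

A *valuation curve* is a non-decreasing function $v:\{0,\dots,N\}\to[0,1]$ with $v(0)=0$. This is assumption **M**. A *market* consists of curves $v_1,\dots,v_m$ and a distribution $q$ on $[m]$, where $m\ge2$.

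A *price curve* is any function $p:\{0,\dots,N\}\to[0,1]$ with $p(0)=0$. Type $i$ buys the largest maximizer $n_{i,p}$ of $v_i(n)-p(n)$ and pays $r_i(p)=p(n_{i,p})$. We write $\mathrm{rev}(p)=\sum_iq_ir_i(p)$ and $\mathrm{OPT}=\max_p\mathrm{rev}(p)$. A curve is *$\epsilon$-optimal* if $\mathrm{rev}(p)\ge\mathrm{OPT}-\epsilon$.

The two further assumptions of [1] have parameters $L,J\ge1$.

**Assumption 1 (Smoothness, S).** $v_i(n)-v_i(n-1)\le L/N$ for all $i$ and all $n\in[N]$.

**Assumption 2 (Diminishing returns, D).** $v_i(n+1)-v_i(n)\le J/n$ for all $i$ and all $1\le n<N$.

**Menus and assignments.** A *menu* is a finite set of options $(y,\pi)\in\{0,\dots,N\}\times[0,1]$ that contains $(0,0)$. A buyer's *favorite* options are those maximizing $v(y)-\pi$. The *curve of the menu* is
$$p(n)=\min\{\pi:(y,\pi)\text{ is in the menu and }y\ge n\},$$
where an empty minimum is the largest price $\pi_{\max}$ in the menu. This curve does not depend on the quantity of an option priced at $\pi_{\max}$.

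An *assignment* gives each type $i$ an option $(n_i,\pi_i)$. With $(n_0,\pi_0)=(0,0)$, it is *feasible* if
$$u_i:=v_i(n_i)-\pi_i\ \ge\ v_i(n_j)-\pi_j\qquad(i\in[m],\ 0\le j\le m).\tag{1}$$
Its *value* is $\sum_iq_i\pi_i$. The next four lemmas are versions of standard facts, proved in Appendix A.

**Lemma 2.1.** *Under the curve of a menu, each buyer pays at least the price of any of her favorite options. Hence $\mathrm{OPT}$ is the largest value of a feasible assignment.*

Call $Y\subseteq[N]$ an *$\eta$-grid* if for each $n\in[N]$ some $y\in Y$ has $y\le n$ and $v_i(n)-v_i(y)\le\eta$ for all $i$.

**Lemma 2.2.** *Let $Y$ be an $\eta$-grid. There is a feasible assignment of value at least $\mathrm{OPT}-4m\eta$ whose options lie in $\{(0,0)\}\cup(Y\times\eta\mathbb Z)$. An $\eta$-grid of size at most $1+m/\eta$ can be found in one pass over the curves.*

**Lemma 2.3.** *Some optimal assignment has $n_i=N$ for at least one type and satisfies*
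$$\pi_i=\pi_{\tau(i)}+v_i(n_i)-v_i(n_{\tau(i)})\qquad(i\in[m]),\tag{2}$$
*where $\tau$ is the parent map of a tree on $\{0,\dots,m\}$ rooted at $0$.*

**Lemma 2.4.** *Suppose $v_j=v_1+(j-1)g$ for all $j$, where $g$ is non-decreasing and $g(0)=0$. Every feasible assignment has $u_j\ge\sum_{l<j}g(n_l)$. For any $n_1\le\dots\le n_m$, the prices that give equality for all $j$ are feasible.*

### 2.1 Online learning and running time

In the stochastic setting, the seller posts $p_t$ in round $t$, and a type $i_t\sim q$ arrives independently. The seller observes $i_t$ only if she buys a positive quantity. The regret is $T\cdot\mathrm{OPT}-\sum_tr_{i_t}(p_t)$. A regret bound for adversarial arrivals implies the same expected bound here, so our lower bounds cover both settings of [1].

Inputs are rationals with a common denominator of $B$ bits. The *exponent* of a problem is the infimum of the $c\ge1$ for which a bounded-error randomized algorithm solves it in time $O(X^c\,\mathrm{poly}(B))$. The size parameter $X$ is as follows.

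| Problem | $X$ | Exponent |
|---|---|---|
| Find an optimal curve for $m$ types | $N$ | $\chi(m)$ |
| Find an $\epsilon$-optimal curve for $m$ types | $N+1/\epsilon$ | $\alpha(m)$ |
| $k$-SUM: given $k$ lists of at most $N$ integers of $B$ bits, can one entry per list sum to a given target? | $N$ | $\sigma(k)$ |
| Binary CSP: can at most $k$ given constraints, each on two variables with domain $[K]$, all be satisfied? | $K$ | $\gamma(k)$ |

The exponent of a seller is defined in the same way from its total running time, with $X=N+T$. Hashing modulo a random prime shows that $\sigma(k)$ is unchanged for polynomially bounded integers.

Hidden constants may depend on $m$ or $k$, except in bounds on the exponents themselves. In our running times, $\widetilde O$ also hides polynomials in $B$ and in the logarithms of the parameters.

By ETH we mean that, for some $\delta>0$, no randomized algorithm solves $n$-variable 3-SAT in time $O(2^{\delta n})$. Known deterministic reductions show that ETH implies $\sigma(k)=\Omega(k)$ [16] and $\gamma(k)=\Omega(k/\log k)$ [13; 14, Theorem 1.5].

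## 3 Optimal discretization of price curves

**Oblivious discretizations.** We treat the three assumptions together. Given $w_1,\dots,w_N\ge1/N$, let $\mathcal V_w$ be the class of valuation curves with $v(n)-v(n-1)\le w_n$ for all $n$. An *oblivious discretization* is a set of price curves that contains an $\epsilon$-optimal curve for every market with $m$ curves in $\mathcal V_w$. Its size is governed by the effective number of quantities,
$$N_\epsilon=\sum_{n=1}^N\min\{1,w_n/\epsilon\}.$$

**Theorem 3.1.** *Suppose $N\ge100m^2$ and $1/\epsilon\ge100m^2$. The smallest oblivious discretization has size $\Theta(N_\epsilon^{m-1}\epsilon^{-m})$. The lower bound uses only uniform $q$.*

The first three rows of Table 1 follow from these choices:

- Under **M**, $w_n=1$ and $N_\epsilon=N$.
- Under **S**, $w_n=L/N$ and $N_\epsilon=\min\{N,L/\epsilon\}$.
- Under **D**, $w_1=1$ and $w_n=J/(n-1)$ for $n>1$, so $N_\epsilon=\Theta\big(\frac J\epsilon\log(1+\frac{N\epsilon}J)\big)$.

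**Tailored discretizations.** The seller knows the valuation curves, so he only needs a set that contains an $\epsilon$-optimal curve for every $q$. We call such a set a *tailored discretization* for $v_1,\dots,v_m$.

**Theorem 3.2.** *Let $\epsilon\in(0,1]$. Any $m$ valuation curves have a tailored discretization of size $O(\min\{N,\epsilon^{-1/2}\}^{m-1})$. This order is necessary for some concave curves that satisfy **S** and **D** with $L=J=1$.*

Both theorems are proved in Appendix B.

## 4 Exact pricing and $k$-SUM

An algorithm need not enumerate a discretization, so we now turn to running time.

**Theorem 4.1.** *For every $m\ge2$, we have $\chi(m)=\sigma(m-1)$. This remains true under **S** and **D** with $L=J=1$. If the curves must also be concave, the exponent is at least $\sigma(m-1)-2$.*

In particular, $\chi(3)=1$, $\chi(4)\le1.921$ by [10], and $\chi(m)\le\lfloor m/2\rfloor$. Under ETH, the exponent is $\Theta(m)$ even for concave curves.

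*Construction.* Let $k=m-1$. Given integers $0=g(0)\le g(1)\le\dots\le g(N)$ and a target $t\ge0$, consider the following market, up to a common rescaling of the values:
$$v_j=j\,g,\quad q_j=\frac{m}{(m+1)j(j+1)}\quad(j\le k);\qquad v_m=(m\,g-t)^+,\quad q_m=\frac2{m+1}.\tag{3}$$

**Lemma 4.2.** *In the market (3), the value of a feasible assignment is at most*
$$\frac1{m+1}\Big(2v_m(N)+t-\Big|\sum_{j\le k}g(n_j)-t\Big|\Big).$$
*If some $n_1,\dots,n_k$ satisfy $\sum_jg(n_j)=t$, then $\mathrm{OPT}=(2v_m(N)+t)/(m+1)$.*

Appendix C proves the lemma and both directions of the theorem.

## 5 Approximate pricing and online learning

Our next theorem shows that the cost per round in [1] cannot be made a fixed polynomial, whatever factor depending on $m$ is allowed.

**Theorem 5.1.** *Let $m\ge6$ and $k=\lfloor m/6\rfloor$. Consider markets with uniform $q$ and concave curves that satisfy **S** and **D** with $L=J=1$.*

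*(a) Finding an $\epsilon$-optimal curve in these markets has exponent at least $\gamma(k)/7$.*

*(b) Let $\beta\in(0,1]$. A seller with expected regret $O(NT^{1-\beta})$ in these markets has exponent at least $\beta\gamma(k)/11$, even if he observes every type.*

*Under ETH, these bounds are $\Omega(m/\log m)$ and $\Omega(\beta m/\log m)$.*

*Construction.* Take a binary CSP with $k$ constraints and $d\le2k$ variables over $[K]$. We may assume that every variable occurs in a constraint and every constraint allows some pair. Let $W=K^2$ and $N=3Wk+2d$.

Constraint $s\in[k]$ owns the block of quantities from $a_s=3W(s-1)+1$ to $b_s=a_s+W-1$. Label each quantity in the block with a pair allowed by $s$, using every allowed pair at least once. Define
$$g(0)=0,\qquad g(n)=3KN^2+Kn(4N-n)\quad(n\ge1).$$

Each variable $z$ has two indices $j=(z,+)$ and $j=(z,-)$. Give these $2d$ indices distinct quantities $c_j\in\{3Wk+1,\dots,N\}$, and set $h_j(c_j)=K$. If $n$ lies in the block of a constraint containing $z$, and its label gives $z$ the value $x$, set
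$$h_{(z,+)}(n)=x,\qquad h_{(z,-)}(n)=K-x.$$
Set $h_j(n)=0$ in all other cases.

The market has $2k+2d\le6k$ types. Each has value $0$ at $n=0$. For $n\ge1$, with $\wedge$ denoting the minimum, the values are
$$\begin{aligned}
\text{selector }s:&\quad g(n\wedge b_s),\\
\text{partner }s':&\quad 2g(n\wedge b_s)-g(a_s),\\
\text{checker }j:&\quad (g+h_j)(n\wedge c_j).
\end{aligned}\tag{4}$$
Let $\Gamma=2\sum_sg(b_s)+\sum_jg(c_j)+dK$.

**Lemma 5.2.** *The curves (4) are non-decreasing, concave and at most $12KN^2$. If the CSP is satisfiable, some feasible assignment has total payment $\Gamma$. Otherwise every feasible assignment has total payment at most $\Gamma-1$.*

**Upper bounds.** Theorem 4.1 also speeds up the stochastic algorithm of [1].

**Proposition 5.3.** *Under **M** alone, an $\epsilon$-optimal curve can be found in time $\widetilde O(N+\epsilon^{-\lfloor m/2\rfloor})$. In the stochastic setting, expected regret at most an absolute constant times $m\sqrt{T\log T}$ is attainable with $\widetilde O(N)$ preprocessing and $\widetilde O(T^{\lfloor m/2\rfloor/2})$ time per round.*

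This leaves a gap between the exponents $m/\log m$ and $m$. Since (1) has about $m^2$ constraints, one might hope to close it by encoding a dense CSP. The next theorem shows that doing so would answer Marx's question for sparse CSPs.

**Theorem 5.4.** *The following are equivalent:*

*(i) $\gamma(k)=o(k)$.*

*(ii) $\alpha(m)=o(m)$.*

*(iii) In the stochastic setting, there are sellers with expected regret $O(m\sqrt{T\log T})$ and exponent $o(m)$.*

The proofs are in Appendix D.

## 6 Conclusion and Discussion

For fixed $m$, the oblivious discretizations of [1] can be improved only to the sizes in Table 1. Using the known valuation curves helps substantially, and meeting in the middle helps further. Under ETH, however, the exponent of the running time must grow almost linearly with the number of types. Smoothness and concavity do not prevent this.

**Limitations.** We have not optimized the dependence of the constants on $m$, and the factors hidden by $\widetilde O$ have degree $O(m^2)$. The exact exponent for concave curves is determined only up to an additive $2$. Our faster learner is for stochastic arrivals, although the lower bounds also cover adversarial arrivals.

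## A Omitted Details from Section 2

### A.1 Proof of Lemma 2.1

The curve $p$ of a menu is non-decreasing. Let $(y,\pi)$ be a favorite option. No option with quantity at least $y$ is cheaper, so $p(y)=\pi$.

For $n<y$, we have $p(n)=\pi'$ for some option $(y',\pi')$ with $y'\ge n$. Thus
$$v(n)-p(n)\le v(y')-\pi'\le v(y)-p(y).$$
The largest maximizer is therefore at least $y$, and it costs at least $\pi$.

Applying this to the options of a feasible assignment gives a curve whose revenue is at least the assignment's value. Conversely, the purchases under any curve form a feasible assignment. The maximum is attained because the set of feasible assignments is compact. ∎

### A.2 Proof of Lemma 2.2

Take an optimal assignment. List its options of price at least $4m\eta$ as $(n_j,\pi_j)$, $j=1,2,\dots$, in non-decreasing order of price. Round $n_j$ down into $Y$, and replace $\pi_j$ by
$$\pi_j'=\eta\lfloor\pi_j/\eta\rfloor-3j\eta\ \ge\ \pi_j-4m\eta\ \ge\ 0.$$
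For every type, the utility of option $j$ rises by an amount in $[(3j-1)\eta,(3j+1)\eta]$. A type that held option $j$ now strictly prefers it to $(0,0)$ and to all earlier options. Her favorite new options therefore cost at least $\pi_j-4m\eta$. The remaining types paid less than $4m\eta$ to begin with. Assigning each type a favorite option proves the first claim.

For the second, take $1$ together with every $n$ at which some $\lfloor v_i(n)/\eta\rfloor$ increases. ∎

### A.3 Proof of Lemma 2.3

Let $p$ be the curve of the menu of an optimal assignment. By Lemma 2.1, the purchases under $p$ form an optimal assignment, and some type pays at least $\pi_{\max}\ge p(N)$. That type buys $N$.

Keep these quantities. Among the feasible price vectors that dominate the current one, choose one with the largest sum. Draw an arc $i\to j$ when (1) is tight for $(i,j)$.

Suppose some types cannot reach $0$. Their constraints towards all other vertices are slack, so their prices can be raised together by a small amount. This contradicts maximality. Hence every type reaches $0$, and a tree of shortest paths to $0$ gives (2). ∎

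### A.4 Proof of Lemma 2.4

Here (1) says that $u_i\ge0$ and $u_i\ge u_j+(i-j)g(n_j)$ for $i,j\in[m]$. Taking $i=j+1$ gives the lower bound.

If the quantities are sorted and $u_j=\sum_{l<j}g(n_l)$, all these inequalities follow from the monotonicity of $g$. The prices are non-negative because $u_j\le(j-1)g(n_j)\le v_j(n_j)$. ∎

## B Omitted Details from Section 3

### B.1 Proof of Theorem 3.1

Let $\mu_n=\min\{1,w_n/\epsilon\}$ and $s(n)=\sum_{l\le n}\mu_l$. Since $w_n\ge1/N$, we have $N_\epsilon\ge\min\{N,1/\epsilon\}\ge100m^2$.

**Upper bound.** Let $\eta=\epsilon/(4m)$. Let $Y$ consist of $1$ and every $n$ at which $\lfloor4m\,s(n)\rfloor$ increases, so that $|Y|\le1+4mN_\epsilon$.

If $y$ is the largest element of $Y$ not exceeding $n$, then $s(n)-s(y)<1/(4m)$. Hence $w_l=\epsilon\mu_l$ for $y<l\le n$, and $v(n)-v(y)\le\eta$ for all $v\in\mathcal V_w$. So $Y$ is an $\eta$-grid for every market.

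By Lemmas 2.1 and 2.2, it suffices to take the curves of all menus consisting of $(0,0)$ and at most $m$ options in $Y\times\eta\mathbb Z$. The quantity of a most expensive option is irrelevant, so there are $O(|Y|^{m-1}\eta^{-m})$ such curves.

**Lower bound, Step 1: a family of markets.** Let $\lambda=\max\{\epsilon,1/N\}$, $\xi(n)=\lambda s(n)$ and $\Lambda=\xi(N)=\lambda N_\epsilon\ge1$. Then
$$\xi(n)-\xi(n-1)\le\min\{\lambda,w_n\}.$$
Thus $f\circ\xi\in\mathcal V_w$ whenever $f:[0,\Lambda]\to[0,1]$ is non-decreasing and $1$-Lipschitz with $f(0)=0$.

Put $\kappa=1/(10m)$ and $\delta=m\epsilon$, so that $4\delta<\kappa/2$. Set $x_0=a_0=0$ and $x_m=\Lambda$, and choose
$$a_i\in[2i\kappa,(2i+1)\kappa]\quad(1\le i\le m),\qquad x_i\in\xi([N])\cap\Big[\frac{i\Lambda}m,\frac{(i+\frac12)\Lambda}m\Big]\quad(1\le i<m).$$
Consecutive windows for $x_0,\dots,x_m$ are at least $5\kappa$ apart, and $\kappa\le a_i-a_{i-1}\le3\kappa$.

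Define a continuous function $G$ with slopes $0$ and $1$ and with $G(x_i)=a_i$, as follows. For $i<m$, on $[x_{i-1},x_i]$ it first rises to $a_i$ and then stays flat. On $[x_{m-1},x_m]$ it rises by $\kappa/2$, stays flat, and makes the remaining rise at the end.

Type $m$ has curve $G\circ\xi$. Type $i<m$ has curve $f_i\circ\xi$, where
$$f_i(x)=\big(a_i-(x_i-x)^+\big)^+\le G(x).$$
Let $q$ be uniform. No curve collects more than $a_i$ from type $i$. Under the price curve $G\circ\xi$, her maximum utility is zero and is attained at $x_i$, so she pays $a_i$. Hence $\mathrm{OPT}=\frac1m\sum_ia_i$.

**Step 2: a near-optimal curve identifies the market.** If $p$ is $\epsilon$-optimal, each type $i$ pays at least $a_i-\delta$. In particular, type $m$ has utility at most $\delta$, so
$$p(n)\ge G(\xi(n))-\delta\quad\text{for all }n.\tag{5}$$
The valuation of type $i$ has slope $1$ on $[x_i-\kappa/2,x_i]$, and she values her purchase at $a_i-\delta$ or more. Therefore
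$$\xi(n_{i,p})\ge x_i-\delta,\qquad p(n_{i,p})\le a_i.\tag{6}$$

Suppose $p$ is also $\epsilon$-optimal for a second market, with parameters $x',a'$ and function $G'$. Apply (6) to the first market and (5) to the second:
$$G'(x_i)\le G'(\xi(n_{i,p}))+\delta\le p(n_{i,p})+2\delta\le a_i+2\delta.$$
For $i<m$, the function $G'$ reaches $a_i'$ before the $i$th window begins, and it has slope $1$ on $[x_i',x_i'+\kappa/2]$. It follows that
$$a_i'+\min\{(x_i-x_i')^+,\kappa/2\}\le a_i+2\delta.$$
This also holds for $i=m$, since $x_m=x_m'$. The same inequality holds with the markets exchanged. Together they give $|a_i-a_i'|\le2\delta$, and adding them gives $|x_i-x_i'|\le4\delta$.

**Step 3: counting.** Each $a_i$ has $\Omega(1/\epsilon)$ choices that are pairwise more than $2\delta$ apart. Consecutive values of $\xi$ differ by at most $\lambda$, and $\delta\le m\lambda$. A greedy choice therefore gives each $x_i$, for $1\le i<m$, at least $\lfloor N_\epsilon/(10m^2)\rfloor$ values that are pairwise more than $4\delta$ apart. By Step 2, no two of the resulting $\Omega(N_\epsilon^{m-1}\epsilon^{-m})$ markets share an $\epsilon$-optimal curve. ∎

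### B.2 Proof of Theorem 3.2

**Upper bound.** There are $O(N^{m-1})$ feasible assignments of the form in Lemma 2.3, and this collection does not depend on $q$. Their curves give the first bound.

For the second, we use the theorem of Bronshtein and Ivanov [17]. It states that a nonempty compact convex set $P\subseteq[0,1]^m$ contains $O(\epsilon^{-(m-1)/2})$ points whose convex hull is within Euclidean Hausdorff distance $\epsilon$ of $P$.

Let $P$ be the convex hull of the price vectors of feasible assignments. By Carathéodory's theorem, each selected point is a convex combination of $m+1$ such vectors. Since $\|q\|_2\le1$, for each $q$ one of these vectors has value at least $\mathrm{OPT}-\epsilon$. Lemma 2.1 turns them into price curves.

**Lower bound.** With $x=n/N$, let
$$v_i(n)=\frac{(i+1)x-x^2/2}{m+1}.$$
These curves are increasing and concave, with increments at most $1/N$.

Choose $z_1\le\dots\le z_{m-1}$ in $\{0,1/N,\dots,1\}$. Writing $Q_i=\sum_{j\ge i}q_j$, define the distribution $q$ by
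$$q_i(i+1-z_i)=Q_{i+1}\qquad(i<m).$$
Then $Q_i/Q_{i+1}\le(i+1)/i$. Hence $q_m\ge1/m$, and $q_i\ge1/m^2$ for all $i$.

For a price curve $p$, put $x_i=n_{i,p}/N$. Lemma 2.4 gives
$$\begin{aligned}(m+1)\,\mathrm{rev}(p)&\le\sum_iq_i\big((i+1)x_i-x_i^2/2\big)-\sum_{i<m}Q_{i+1}x_i\\&\le C-\frac12\sum_{i<m}q_i(x_i-z_i)^2,\end{aligned}$$
where $C=q_m(m+\frac12)+\frac12\sum_{i<m}q_iz_i^2$. By the same lemma, $C$ is attained with $x_i=z_i$ for $i<m$ and $x_m=1$.

An $\epsilon$-optimal curve therefore has $|x_i-z_i|\le2m^{3/2}\sqrt\epsilon$ for all $i<m$. The $x_i$ depend on $p$ but not on $q$. Draw the $z_i$ from $\Omega(\min\{N,\epsilon^{-1/2}\})$ grid points that are pairwise more than $4m^{3/2}\sqrt\epsilon$ apart. Distinct sorted tuples then need distinct curves. ∎

## C Proof of Theorem 4.1

Throughout this appendix, $k=m-1$.

### C.1 From pricing to $k$-SUM

The following lemma is known [11, 12]. We include its short proof.

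**Lemma C.1.** *Fix $k$ and $d$. Consider $d$ inequalities $\sum_{l\le k}f_{h,l}(n_l)\ge t_h$, $h\in[d]$, with integer data of $O(B)$ bits, where each $n_l$ ranges over $O(N)$ values. Deciding whether they have a common solution reduces, in time $\widetilde O(N)$, to $O(B^d)$ instances of $k$-SUM.*

*Proof.* By adding constants, we may assume that all data lie in $[0,2^{B'})$, where $B'=O(B)$. For one inequality $\sum_ly_l\ge t$, put
$$e_\ell=\sum_l\lfloor y_l/2^\ell\rfloor-\lceil t/2^\ell\rceil\qquad(0\le\ell\le B').$$
We claim that the inequality holds if and only if $0\le e_\ell<k$ for some $\ell$.

Any $e_\ell\ge0$ implies the inequality. Conversely, suppose $e_0\ge0$, and take the largest $\ell$ with $e_\ell\ge0$. If $\ell=B'$, then $e_\ell=0$. Otherwise $e_\ell\le2e_{\ell+1}+k+1\le k-1$.

Now enumerate the pair $(\ell,e_\ell)$ for each inequality. Each choice gives $d$ equations, each a sum of functions of single variables. Write them as the digits of one equation, in a base exceeding all possible sums and targets. This is a $k$-SUM instance. ∎

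Enumerate the tree $\tau$ and the type that buys $N$ in Lemma 2.3. There are $O(1)$ choices, and each leaves $k$ unknown quantities. By (2), every $\pi_i$ is a sum of functions of single quantities.

After clearing denominators, the constraints (1), the constraints $\pi_i\ge0$ and a threshold condition $\sum_iq_i\pi_i\ge\theta$ are $O(m^2)$ inequalities of the form in Lemma C.1. Binary search on $\theta$ finds $\mathrm{OPT}$ in $O(B)$ steps. Repeatedly halving the ranges of the unknowns then finds an optimal assignment, and Lemma 2.1 gives an optimal curve.

Reducing the error probability of the $k$-SUM algorithm costs a logarithmic factor. Hence $\chi(m)\le\sigma(k)$. With meeting in the middle, the time is $\widetilde O(N^{\lfloor m/2\rfloor})$.

### C.2 Proof of Lemma 4.2

Take a feasible assignment and let $S=\sum_{j\le k}g(n_j)$. Lemma 2.4, applied to the first $k$ types, gives $\pi_j\le j\,g(n_j)-\sum_{l<j}g(n_l)$. Therefore
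$$\sum_{j\le k}\frac{\pi_j}{j(j+1)}\le\sum_{j\le k}g(n_j)\Big(\frac1{j+1}-\sum_{l=j+1}^k\frac1{l(l+1)}\Big)=\frac Sm.\tag{7}$$
Type $m$ can take the option of type $k$, so $u_m\ge u_k+g(n_k)-t\ge S-t$. Also $u_m\ge0$. Hence $\pi_m\le v_m(N)-(S-t)^+$, and
$$(m+1)\sum_jq_j\pi_j\le S+2v_m(N)-2(S-t)^+=2v_m(N)+t-|S-t|.$$

Now suppose that $n_1\le\dots\le n_k$ have $S=t$. Put $n_m=N$ and $\pi_j=j\,g(n_j)-\sum_{l<j}g(n_l)$ for all $j\le m$. By Lemma 2.4, this assignment is feasible for the curves $g,2g,\dots,mg$, and the last type has utility $t$.

Thus $m\,g(n_j)-t\le\pi_j$ for all $j$, with equality for $j=m$. Since prices are non-negative, $v_m(n_j)\le\pi_j$, again with equality for $j=m$. So the assignment is feasible for (3). It has equality in (7) and $\pi_m=v_m(N)$, which gives the stated value. ∎

### C.3 From $k$-SUM to pricing

We may assume that the entries and the target are non-negative. Let $U$ exceed the target and $k$ times every entry. Add $U(k+1)^{l-1}$ to each entry of list $l$, and add $U\sum_l(k+1)^{l-1}$ to the target, calling the result $t$. A multiset of at most $k$ new entries sums to $t$ exactly when it has one entry from each list and solves the original instance.

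Sort all the entries as $g(1)\le\dots\le g(N)$, where $N$ has grown by a factor of at most $k$, and set $g(0)=0$. By Lemma 4.2, the optimal revenue of (3) decides the instance. Divide all values by $mNg(N)$. They are then at most $1/N$, so **S** and **D** hold with $L=J=1$. Hence $\sigma(k)\le\chi(m)$, even under these assumptions.

**Concave curves.** Let $h(n)=n(2N-n)$. Choose an integer $V>\max\{t,kg(N)\}$, and put $C=V(kN^2+1)$. For each $\theta\in\{0,\dots,kN^2\}$, define
$$\tilde g(0)=0,\qquad\tilde g(n)=C+Vh(n)+g(n)\quad(n\ge1),\qquad\tilde t=kC+V\theta+t.$$
The second differences of $Vh$ equal $-2V$, and those of $g$ are below $V$. So $Vh+g$ is concave and non-decreasing.

Build (3) from $\tilde g$ and $\tilde t$, and rescale as before. Each curve is a positive multiple of $Vh+g$, plus a non-negative constant on $n\ge1$. For type $m$ this uses $mC>\tilde t$. All the curves are therefore concave.

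A solution for $(g,t)$ has all $n_j\ge1$, so it solves $(\tilde g,\tilde t)$ with $\theta=\sum_jh(n_j)$. Conversely, reducing modulo $V$ shows that any solution for $(\tilde g,\tilde t)$ solves $(g,t)$. Thus $O(N^2)$ concave markets decide the instance, and their exponent is at least $\sigma(k)-2$. ∎

## D Omitted Details from Section 5

### D.1 Proof of Lemma 5.2

**Shape of the curves.** The function $Kn(4N-n)$ has second differences $-2K$ and increments between $2NK$ and $4NK$. Since $0\le h_j\le K$, adding $h_j$ keeps it increasing and concave.

Monotonicity and concavity survive positive scaling, adding a non-negative constant on $n\ge1$, and freezing the curve after some quantity. For a partner, the added constant is $6KN^2-g(a_s)\ge0$. All values are at most $2g(N)=12KN^2$.

**A satisfiable CSP gives payment $\Gamma$.** Let $(x_z)$ be a solution. Let $n_s$ be a quantity in block $s$ whose label agrees with it. Put $u_{(z,+)}=x_z$ and $u_{(z,-)}=K-x_z$. Assign
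$$s\mapsto\big(n_s,\,g(n_s)\big),\qquad s'\mapsto\big(b_s,\,2g(b_s)-g(n_s)\big),\qquad j\mapsto\big(c_j,\,g(c_j)+K-u_j\big).$$
The payments sum to $\Gamma$, and every option $(y,\pi)$ has $\pi\ge g(y)$. We verify (1) for each kind of type.

- *Selector $s$* has utility $0$. Her curve is at most $g$, so no option is better.

- *Partner $s'$* has utility $g(n_s)-g(a_s)\ge0$ from both options in block $s$. Every other option has $y<a_s$ or $y>b_s+2W$. In the first case her value is at most $g(y)$. The same holds in the second, because $g(y)-g(b_s)\ge4WNK\ge g(b_s)-g(a_s)$.

- *Checker $j=(z,\pm)$* has utility $u_j\ge0$. Her curve is at most $g+h_j$, so another option can give her positive utility only in the block of a constraint $s$ containing $z$. There, the selector's option gives exactly $u_j$. The partner's option either coincides with it or costs more than $g(b_s)+K$.

**An unsatisfiable CSP gives payment at most $\Gamma-1$.** Take any feasible assignment, and let $\bar n_s=n_s\wedge b_s$, where $n_s$ is the quantity of selector $s$. Then $\pi_s\le g(\bar n_s)$. By (1) and monotonicity, every type $i$ has
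$$u_i\ge v_i(\bar n_s)-g(\bar n_s).\tag{8}$$

If $\bar n_s\ge a_s$, then (8) gives $u_{s'}\ge g(\bar n_s)-g(a_s)$. Hence $\pi_{s'}\le2g(b_s)-g(\bar n_s)$, and
$$\pi_s+\pi_{s'}\le2g(b_s).$$
If $\bar n_s<a_s$, then bounding payments by values gives
$$\pi_s+\pi_{s'}\le g(a_s-1)+2g(b_s)-g(a_s)\le2g(b_s)-2NK.$$
Checker $j$ never pays more than $g(c_j)+K$. So if $\bar n_s<a_s$ for some $s$, the total is at most $\Gamma+dK-2NK\le\Gamma-1$.

Otherwise every $\bar n_s$ lies in block $s$ and has a label. Let $\overline x_z$ and $\underline x_z$ be the largest and smallest values that these labels give to $z$. By (8), we have $u_{(z,+)}\ge\overline x_z$ and $u_{(z,-)}\ge K-\underline x_z$. The two checkers of $z$ therefore pay at most
$$g(c_{(z,+)})+g(c_{(z,-)})+K-(\overline x_z-\underline x_z).$$
The total is at most $\Gamma-\sum_z(\overline x_z-\underline x_z)$. This sum is a non-negative integer. If it were zero, the labels would form a solution of the CSP. ∎

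### D.2 Proof of Theorem 5.1

Given a CSP with at most $k$ constraints, build the market (4). Add types with zero valuation until there are $m$, and let $q$ be uniform. Divide all values by $Z=12KN^3$. They are now at most $1/N$, so **S** and **D** hold with $L=J=1$.

Put $\epsilon=1/(2mZ)$. By Lemma 5.2, an $\epsilon$-optimal curve has revenue above $(\Gamma-1)/(mZ)$ if and only if the CSP is satisfiable. Here $N=O(K^2)$, $1/\epsilon=O(K^7)$ and $B=O(\log K)$. This proves (a).

For (b), suppose the seller has expected regret at most $C\,NT^{1-\beta}$ and runs in time $O((N+T)^c\,\mathrm{poly}(B))$. Simulate him for
$$T=\big\lceil(4CN/\epsilon)^{1/\beta}\big\rceil=O(K^{9/\beta})$$
rounds, and keep the posted curve with the largest expected revenue.

The expected regret equals $\mathbb E\sum_t(\mathrm{OPT}-\mathrm{rev}(p_t))$. So the kept curve has expected suboptimality at most $\epsilon/4$, and it is $\epsilon$-optimal with probability at least $3/4$.

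Including the evaluation of the curves, the simulation takes time $\widetilde O(N(N+T)^c)$. Hence $\gamma(k)\le2+9c/\beta\le11c/\beta$. ∎

### D.3 Proof of Proposition 5.3

Compute an $\eta$-grid $Y$ of size $O(1/\epsilon)$, with $\eta=\epsilon/(4m)$. Solve the market restricted to the quantities in $Y$ exactly, as in §C.1. By Lemmas 2.2 and 2.1, the curve of the resulting menu is $\epsilon$-optimal. The grid does not depend on $q$.

For the online problem, assume $T\ge3$. We use the confidence bounds of [1] and change only the maximization step. Post the zero curve in round $1$. Let $S_t$ be the set of types that would buy under $p_t$, and let $T_{i,t}$ count the rounds $t'\le t$ with $i\in S_{t'}$. Let $\hat q_{i,t}$ be the frequency of type $i$ in those rounds plus $\sqrt{\ln T/T_{i,t}}$, rounded up to a multiple of $1/T$.

In round $t$, post an $\epsilon$-optimal curve for the distribution proportional to $\hat q_{\cdot,t-1}$, with $\epsilon=T^{-1/2}$. With the curve represented by its menu, this takes the claimed time.

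Apply Hoeffding's inequality with a union bound over $i$ and the possible values of $T_{i,t-1}$. With probability at least $1-2m/T$,
$$q_i\le\hat q_{i,t-1}\le q_i+3\sqrt{\ln T/T_{i,t-1}}\qquad\text{for all }i.$$
On this event,
$$\mathrm{OPT}\le\max_p\sum_i\hat q_{i,t-1}r_i(p)\le\mathrm{rev}(p_t)+3\sum_{i\in S_t}\sqrt{\frac{\ln T}{T_{i,t-1}}}+\epsilon m\big(1+3\sqrt{\ln T}\big).$$
The count $T_{i,t}$ increases whenever $i\in S_t$. So each type contributes at most $6\sqrt{T\ln T}$ to the middle term over all rounds. The last term sums to $O(m\sqrt{T\ln T})$, and the first round and the failure events contribute at most $1+2m$. ∎

### D.4 Proof of Theorem 5.4

Statement (iii) implies (i) by Theorem 5.1(b) with $\beta=1/3$.

For (ii) ⇒ (iii), use the assumed algorithm in the maximization step of §D.3. Run it $O(\log T)$ times per round and keep the best curve.

For (i) ⇒ (ii), we prove that, for all integers $2\le r\le m$,
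$$\alpha(m)\le\frac{2(1+\ln r)}r\,m+3\gamma(rm)+O(1).\tag{9}$$
Under (i), this gives $\limsup_m\alpha(m)/m\le2(1+\ln r)/r$ for every $r$, which is (ii).

**Step 1: a finite problem.** Let $\eta=\epsilon/(5m)$. Lemma 2.2 gives a set $\mathcal O$ of $O(\epsilon^{-2})$ options. Define the *score* of an assignment as $\sum_i\lfloor q_i\pi_i/\eta\rfloor$, an integer in $[0,1/\eta]$. A feasible assignment $o^*\in\mathcal O^m$ of maximum score has value at least $\mathrm{OPT}-4m\eta-m\eta=\mathrm{OPT}-\epsilon$.

**Step 2: a small set of reference options.** Write $U_i(o)$ for the utility of option $o$ to type $i$. Let $A_i\subseteq[m]$ consist of $r$ indices $j$ with the largest values of $U_i(o_j^*)$. Since $o^*$ is feasible, we may take $i\in A_i$.

For any sets $A_1,\dots,A_m$ of size $r$ with $i\in A_i$, some set $H$ of size at most $m(1+\ln r)/r$ meets all of them. To see this, include each index independently with probability $(\ln r)/r$, and then add $i$ whenever $A_i$ is missed. Each $A_i$ is missed with probability at most $1/r$, so the expected size is at most the stated bound.

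Enumerate all $O(1)$ choices of the sets $A_i$. For each, fix such an $H$ and indices $h(i)\in H\cap A_i$. Then enumerate the options $o_h$ for $h\in H$ and the score $\theta$. There are $O(\epsilon^{-2|H|-1})$ cases for each choice of the sets.

**Step 3: a sparse CSP.** In each case, form a CSP with one variable $(o_i,\theta_i)$ per type, where $o_i=(n_i,\pi_i)\in\mathcal O$ and $\theta_i$ is a partial score. The domain has size $O(\epsilon^{-3})$. The binary constraints are
$$U_i(o_i)\ge U_i(o_j)\quad(j\in A_i\setminus\{i\}),\qquad\theta_i=\theta_{i-1}+\lfloor q_i\pi_i/\eta\rfloor\quad(i\ge2).$$
There are fewer than $rm$ of them. We also impose the following conditions:

- Each $o_h$ with $h\in H$ has its enumerated value.
- $\theta_1=\lfloor q_1\pi_1/\eta\rfloor$ and $\theta_m=\theta$.
- $U_i(o_i)\ge0$ for all $i$.
- $U_i(o_j)\le U_i(o_{h(i)})$ whenever $j\notin A_i$.

Since $o_{h(i)}$ is already known, each of these conditions involves only one variable. They can therefore be absorbed into the binary constraints.

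Every solution is a feasible assignment of score $\theta$, because for $j\notin A_i$ we have $U_i(o_j)\le U_i(o_{h(i)})\le U_i(o_i)$. In the case that matches $o^*$, the assignment $o^*$ is a solution.

We solve all the CSPs, repeating each logarithmically many times to reduce the error. We take a satisfiable one with the largest $\theta$ and recover a solution by halving its domains. Lemma 2.1 then gives an $\epsilon$-optimal curve, within the time stated in (9). ∎
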